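# MEMORY, PERTURBATION AND ACCURACY IN SINGLE SAMPLE PATH OPTIMIZATION OF FINITE MARKOV REWARD PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov reward process whose transition matrix is unknown but has known derivatives can be optimized on line by perturbing the parameter, or by keeping a table with one potential per state. We determine what can be done with less than a full table. The algorithm has $n$ transitions and $m$ bits of memory. The chain has at most $M$ states and mixes uniformly, its stationary probabilities are at least of order $1/M$, and its transition matrix has $\beta\ge2$ suitably bounded derivatives. The average cost is strongly convex on a known ball containing its minimizer.

Let $n\ge CM\log^3n$ and $C\log n\le m\le M$. Up to logarithmic factors, the minimax mean square error is $M/(mn)$ for estimating the gradient without perturbation, and $(M/m)^{1/\beta}/n$ for estimating the minimizer when perturbation is allowed. If also $m\le\sqrt M$, the minimax cumulative loss is $\min\{\sqrt n,M/m\}$, again up to logarithms. The lower bounds cover all $m$-bit algorithms and contain no logarithm. The rate for the minimizer is attained by using a short table only to remove the bias of a finite difference.

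**KeyWords:** Markov reward processes, stochastic approximation, potential, memory, minimax lower bound.

## I. INTRODUCTION

Single sample path methods tune a Markov system while it runs, without a model of its transition probabilities. Fang, Chen and Cao [7] proposed two recursive methods of this kind, and each has a drawback:

1. The simultaneous perturbation method stores only a few numbers. However, it operates the system at perturbed parameters, and the rate quoted for it is $n^{-1/3}$.
2. The potential based method uses the derivative $\nabla P$ of the transition matrix and needs no perturbation. Its quoted rate is $n^{-1/2}$. However, it carries an estimated potential for every state from one cycle to the next.

It is natural to look for a method with the accuracy of the second and the storage of the first. Likelihood ratio methods [10] achieve this when the ratios $\nabla p_{ij}/p_{ij}$ are known and bounded, and [9] relaxes their importance sampling assumption by multi-step sampling. But these ratios involve $P$ itself, which neither method of [7] uses.

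We prove that, when only $\nabla P$ is known, no such method exists uniformly over the class of chains in Section II. Without perturbation, keeping a fraction $m/M$ of the table multiplies the mean square error by $M/m$, up to logarithms. With perturbation the best possible factor for locating the minimizer is $(M/m)^{1/\beta}$, and we attain it by combining the two methods. For $\beta=3$ and $n\ge CM\log^3 n$, the optimal error is therefore

$$n^{-1/2}(M/m)^{1/6}$$

up to logarithms. The two rates quoted in [7] are the two ends of this formula.

Lower bounds for optimization from noisy function values are classical [11,13]. They do not apply here, since the states are observed and $\nabla P$ is known. The closest work on memory that we know is that of Diakonikolas, Gouleakis, Kane and Rao [5]. They show that distinguishing $J$ fair coins from coins with biases $\pm t$, using $m$ bits, takes $\Omega(J/(mt^2))$ samples. We use their hidden signs, and their idea of bounding what a memory state reveals about past counts. Our problem is to distinguish bias $t$ from bias $t-u$, with $t$ fixed and $u$ small. The signs can then be learned under both hypotheses, and their bound does not grow as $u\to0$. Lemma 2 handles this case.

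Streaming entropy estimation is studied in [1] and [15]; the latter gives matching bounds at fixed accuracy. Fisher information is used for communication and memory constraints in [2,14]. Our example also borrows the confounding of sampling probabilities with outcomes from [12], and the device of an uninformative optimal decision from [3]. Our algorithm uses the higher order differences of [6] and, like [1], waits for a chosen symbol to occur.

Section II contains the example, the algorithm and the two theorems. Section III contains the proofs, and Section IV lists what remains open.

## II. MAIN RESULTS

Fix integers $d\ge1$, $\beta\ge2$ and $K\ge1$. The letter $C$ denotes constants depending only on these three numbers. Let $\Theta$ be the closed unit ball of $\mathbb R^d$.

A *system* consists of a state space $S$ with $|S|\le M$, a cost $f:S\to[0,1]$, and irreducible transition matrices $P(\theta)=(p_{ij}(\theta))$, $\theta\in\mathbb R^d$. Write $\pi(\theta)$ for the stationary law and $\eta(\theta)=\pi(\theta)f$ for the average cost. We impose the following conditions for all $\theta$.

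**C1)** $\pi_j(\theta)\ge1/(KM)$ for all $j$, and any two rows of $P(\theta)^K$ are within total variation distance $1/2$.

**C2)** $P$ is of class $C^\beta$, and the numbers $D_{ij}=\sup_\theta\max_{1\le|\nu|\le\beta}|\partial^\nu p_{ij}(\theta)|$ satisfy

$$\sum_jD_{ij}\le K,\qquad \sum_i\pi_i(\theta)D_{ij}\le K\pi_j(\theta).$$

**H1)** $\eta$ has a global minimizer $\theta^0\in\Theta$. Moreover $\nabla^2\eta\preceq KI$ on $\mathbb R^d$ and $\nabla^2\eta\succeq I/K$ on $\Theta$.

**Remark 1.** As in [7], transition probabilities may vanish at some parameters. For instance, the second inequality in C2) holds for large $K$ if $\pi$ is within constant factors of uniform and $D$ has bounded column sums.

An *$m$-bit algorithm* has a memory state $s_k\in\{0,1\}^m$ and free access to an independent random element $\omega$. It runs as follows:

$$\theta_k=\Phi_k(s_k,x_k,\omega),\qquad x_{k+1}\sim p_{x_k\,\cdot}(\theta_k),\qquad s_{k+1}=\Psi_k(s_k,x_k,x_{k+1},\omega).$$

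The state $s_0$ is fixed, and the output is a function of $(s_n,\omega)$. The maps are arbitrary measurable maps. They may depend on $n$, $S$, $f$ and the whole function $\nabla P(\cdot)$, but not otherwise on $P$. Thus the clock, computation and the known data cost no memory.

We consider three risks. In each, the infimum is over $m$-bit algorithms and the supremum is over initial states and systems satisfying C1), C2) and H1):

$$\mathcal R_1=\inf\sup E|\widehat{\nabla\eta}-\nabla\eta(0)|^2\quad\text{subject to }\theta_k\equiv0,$$

$$\mathcal R_2=\inf\sup E|\hat\theta-\theta^0|^2,\qquad \mathcal R_3=\inf\sup E\sum_{k<n}\big(\eta(\theta_k)-\eta(\theta^0)\big).$$

The first concerns gradient estimation without perturbation. The third measures the harm done by the parameters actually used. Put

$$\Gamma=\max\{1,\ \min(n,M)/m\}.$$

In particular, $\Gamma=M/m$ when $m\le M\le n$.

### 2.1 Lower bounds

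Fix $\chi\in C^\infty(\mathbb R^d)$, supported in $\Theta$, with $\chi(0)=0$ and $\nabla\chi(0)\ne0$, whose derivatives of orders $0,\dots,\beta$ have norm at most $1/100$. For $0<c\le1$ let

$$\varphi(\theta)=c^\beta\chi(\theta/c),\qquad \psi(\theta)=1-e^{-|\theta|^2/4}.$$

Let $J\ge2$, $\sigma\in\{-1,1\}^J$ and $t\in[1/4,1/2]$. Our example has $2J+5$ states:

- a regeneration state $\alpha$;
- middle states $a_0$, $a_1$ and $(j,y)$, where $1\le j\le J$ and $y=\pm1$;
- end states $0$ and $1$.

The cost is the indicator of state $1$. The chain stays at $\alpha$ with probability $1/2$. Given that it leaves, it moves to $(j,y)$, $a_1$ and $a_0$ with respective probabilities

$$\frac{1+t\sigma_jy+\varphi(\theta)}{8J},\qquad\frac{1+\psi(\theta)-\varphi(\theta)/3}{4},\qquad\frac{2-\psi(\theta)-2\varphi(\theta)/3}{4}.\tag{1}$$

From $a_z$ it moves to $z$. From $(j,y)$ it moves to $1$ with probability $1/(4(1+t\sigma_jy))$, and otherwise to $0$. From an end state it returns to $\alpha$. The known data $S$, $f$ and $\nabla P$ do not depend on $(\sigma,t)$. This family gives our main result.

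**Theorem 1.** *There is $K_0(d,\beta)$ such that, for $K\ge K_0$ and all $n\ge3$, $M\ge9$ and $m\ge1$,*

$$\mathcal R_1\ge\frac{\Gamma}{Cn},\qquad\mathcal R_2\ge\frac{\Gamma^{1/\beta}}{Cn},\qquad\mathcal R_3\ge\frac{\min\{\sqrt n,\Gamma\}}{C}.$$

**Remark 2.** The example satisfies all the conditions of [7], and its average cost has a single critical point. Its ratios $\nabla p_{ij}/p_{ij}$ are bounded, but they depend on $\sigma$ and so are not known. Theorem 1 makes no claim about algorithms that are given these ratios.

### 2.2 Recursive method with a partial table

Fix $\theta\in\Theta$ and a coordinate vector $e$. Write $P=P(\theta)$ and $\pi=\pi(\theta)$, and let $g=\sum_{l\ge0}(P^lf-\eta\mathbf 1)$ be the potential. The derivative formula of [4] is

$$\partial_e\eta=\pi(\partial_eP)g.$$

Choose $w_0,\dots,w_{\beta-1}$ with $\sum_rw_rr^l=1_{\{l=1\}}$ for $0\le l<\beta$. For $0<c\le1$ set

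$$A_c=\partial_eP(\theta)-\frac1c\sum_rw_rP(\theta+rce).$$

Since $\sum_rw_r=0$, the matrix $A_c$ has zero row sums and can be computed from $\nabla P$ by integration. Taylor's formula gives $|A_c(i,j)|\le Cc^{\beta-1}D_{ij}$. We obtain the exact decomposition

$$\partial_e\eta=\frac1c\sum_rw_r\,\pi P(\theta+rce)g+\pi A_cg.\tag{2}$$

We estimate the first term by perturbation and the second by a table. Take $L=\lceil C_0\log n\rceil$, with $C_0$ so large that $2^{-\lfloor L/K\rfloor}\le n^{-10}$ and $(1-K^{-2})^L\le1/n$. To *mix* means to run $L$ transitions at $\theta$. To *record* means to run $L$ transitions at $\theta$ and add the costs of the $L$ states from which they start. Each cost $f(x)$ is replaced by an independent Bernoulli variable with that mean, so the sum is an integer.

*Probe at $\theta'$.* Mix, make one transition at $\theta'$, and record.

*Table round.* Let $A$ be a known matrix with zero row sums and $|A_{ij}|\le bD_{ij}$. A round with a table of $q\le M$ entries has two parts.

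1. Repeat $q$ times: mix, and at the resulting state $i$ store a request with target $j$ and sign $\operatorname{sgn}A_{ij}$, chosen with probability $|A_{ij}|/(bK)$. With the remaining probability the request is void.
2. Repeat $T=200KML$ times: mix, note the resulting state $j$, and record. If an unserved request has target $j$, serve one such request by assigning it the recorded sum.

The round returns $bK/q$ times the signed total of the assigned sums. Only a running total is kept between rounds.

With $N$ transitions, shared among the coordinates and the terms to be estimated, we form one of three gradient estimates:

- **(P)** the first term of (2), with $\pi P(\theta')g$ replaced by an average of probes at $\theta'$;
- **(T)** an average of table rounds with $A=\partial_eP$ and $b=1$;
- **(PT)** the estimate (P) plus an average of table rounds with $A=A_c$ and $b=Cc^{\beta-1}$.

The parameter is updated by

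$$\theta\leftarrow\Pi_\Theta\big(\theta-K^{-1}\widehat{\nabla\eta}\big),\tag{3}$$

followed by rounding toward zero on the grid $n^{-1}\mathbb Z^d$. Here $\Pi_\Theta$ is the projection onto $\Theta$. We write $X\lesssim Y$ for $X\le C(\log n)^CY$.

**Theorem 2.** *Let $n\ge3$ and $m\ge C\log n$, with $C$ sufficiently large. If $n\ge CM\log^3n$, then*

$$\mathcal R_1\lesssim\Gamma/n,\qquad\mathcal R_2\lesssim\Gamma^{1/\beta}/n.$$

*Without any relation between $n$ and $M$,*

$$\mathcal R_2\lesssim n^{-(\beta-1)/\beta},\qquad\mathcal R_3\lesssim\min\{\sqrt n,\ \Gamma+\sqrt M\}.$$

**Remark 3.** For $K\ge K_0$ and $m\ge C\log n$, the theorems match up to logarithms in the following ranges:

- for $\mathcal R_1$ and $\mathcal R_2$, when $n\ge CM\log^3n$;
- for $\mathcal R_3$, when $n\ge M$ and $m\le\sqrt M$;
- for $\mathcal R_2$ and $\mathcal R_3$, for all $n$ and all $M\ge9$, when $m$ is at most a fixed power of $\log n$.

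## III. PROOFS

The proof of Theorem 1 rests on a bound for the Fisher information that a small memory can retain. We begin with a standard inequality; compare [2,5].

**Lemma 1.** *Let $X$ be a random vector with $Ee^{\langle w,X\rangle}\le e^{v|w|^2/2}$ for all $w$. If $W$ takes at most $2^m$ values, then $E|E[X\mid W]|^2\le2vm$.*

*Proof.* Put $x_s=E[X\mid W=s]$. Jensen's inequality gives $P(W=s)e^{\langle w,x_s\rangle}\le e^{v|w|^2/2}$. Taking $w=x_s/v$ yields $|x_s|^2\le2v\log(1/P(W=s))$. Average over $s$. ■

Consider the following auxiliary stream. Let $\sigma$ be uniform on $\{-1,1\}^J$. Given $\sigma$, the items $(i_k,b_k)$ are i.i.d., with $i_k$ uniform on $\{1,\dots,J\}$ and

$$P(b_k=0\mid i_k)=\tfrac12,\qquad P(b_k=\pm1\mid i_k)=\tfrac14(1\pm h\sigma_{i_k}).\tag{4}$$

An observer sees $(i_k,b_k)$. When $b_k=0$, it also sees $\sigma_{i_k}$. Its state $W_k$ takes at most $2^m$ values and is a function of $k$, $W_{k-1}$ and the $k$th observation. The state $W_0$ is constant.

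**Lemma 2.** *For every event $F$ determined by $W_N$,*

$$\Big|\frac{d}{dh}P_h(F)\Big|_{h=0}^2\le\min\{N,\ 222\,m(1+N/J)\}.$$

*Proof.* All expectations are at $h=0$, where the items $(i_k,b_k)$ are independent of $\sigma$. The derivative is $E[V1_F]$, with score $V=\sum_{k\le N}\sigma_{i_k}b_k$. Since $EV^2\le N$, it remains to bound $E(E[V\mid\sigma,W_N])^2$.

*Step 1: reduction to one block.* Divide the stream into at most $1+3N/J$ blocks, each of length at most $J/2$. Given $\sigma$, the states at the ends of the blocks form a Markov chain. Condition the score of a block on $\sigma$ and all these states. The result depends only on $\sigma$ and the states at the two ends of that block. These conditional scores are martingale differences, and hence orthogonal.

It therefore suffices to prove, for one block renumbered as $1,\dots,\ell$,

$$E\big(E[V_\ell\mid\sigma,W_0,W_\ell]\big)^2\le74m,\qquad V_k=\sum_{l\le k}\sigma_{i_l}b_l.\tag{5}$$

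Now $W_0$ may depend on $\sigma$, but $(\sigma,W_0)$ is independent of the items of the block.

We split the score into a reweighted contribution from the indices that occur exactly once, and a remainder. Put $r=1-1/J$, so that $r^{-\ell}\le2$. Let $Y_k(j)=b_l$ if $j$ occurs exactly once among $i_1,\dots,i_k$, at time $l$. Let $Y_k(j)=0$ otherwise. Define

$$Z_k(j)=r^{-k}1_{\{j\notin\{i_1,\dots,i_k\}\}}-1,\qquad U_k=r^{1-k}\langle\sigma,Y_k\rangle,\qquad\Delta_k=U_k-V_k.$$

*Step 2: the remainder.* We have

$$\langle\sigma,Y_k\rangle=\langle\sigma,Y_{k-1}\rangle-\sigma_{i_k}Y_{k-1}(i_k)+\sigma_{i_k}b_k1_{\{i_k\notin\{i_1,\dots,i_{k-1}\}\}}.$$

Consequently $\Delta_0=0$ and

$$\Delta_k-\Delta_{k-1}=r^{1-k}\Big[\frac{\langle\sigma,Y_{k-1}\rangle}{J}-\sigma_{i_k}Y_{k-1}(i_k)\Big]+\sigma_{i_k}b_kZ_{k-1}(i_k).\tag{6}$$

Given the indices, the entries of $Y_k$ are independent, centered and bounded by $1$. So $Y_k$ satisfies the hypothesis of Lemma 1 with $v=1$.

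The entries of $Z_k$ are centered, have range at most $2$, and are decreasing functions of separate multinomial counts. Multinomial counts are negatively associated [8]. Thus, for nonnegative functions of separate counts that are all increasing or all decreasing, the expectation of the product is at most the product of the expectations. By Hoeffding's lemma, $Ee^{\langle w,Z_k\rangle}\le e^{|w|^2/2}$ when the entries of $w$ have one sign. Splitting a general $w$ into its positive and negative parts and applying Cauchy–Schwarz gives the hypothesis with $v=2$.

For the rest of this step fix $(\sigma,W_0)$. Let $\bar Y=E[Y_{k-1}\mid W_{k-1}]$ and $\bar Z=E[Z_{k-1}\mid W_{k-1}]$. The new item is independent of the past, so

$$E[\Delta_k\mid W_{k-1},i_k,b_k]=E[\Delta_{k-1}\mid W_{k-1}]+\xi_k,$$

where $\xi_k$ is the right side of (6) with $\bar Y,\bar Z$ in place of $Y_{k-1},Z_{k-1}$. Given $W_{k-1}$, the two terms of $\xi_k$ are centered and orthogonal. Lemma 1 gives

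$$E\xi_k^2\le\frac{4E|\bar Y|^2+\frac12E|\bar Z|^2}{J}\le\frac{10m}{J}.$$

Since $W_k$ is a function of $(W_{k-1},i_k,b_k)$,

$$E(E[\Delta_k\mid W_k])^2\le E(E[\Delta_{k-1}\mid W_{k-1}])^2+10m/J.$$

Summing over $k\le\ell$ and averaging over $(\sigma,W_0)$, we find

$$E(E[\Delta_\ell\mid\sigma,W_0,W_\ell])^2\le5m.\tag{7}$$

*Step 3: the indices that occur once.* Let $\mathcal G$ be generated by the indices of the block, the times at which $b_k=0$, and the signs $\sigma_{i_k}$ revealed at those times. Let $\Lambda$ be the set of indices that occur exactly once and have $b_k\ne0$ at that occurrence. No sign indexed by $\Lambda$ is revealed in the block. Hence, given $\mathcal G$, the vector $\sigma_\Lambda$ is uniform. Also, given $(\mathcal G,\sigma,W_0)$, the nonzero $b_k$ are independent uniform signs.

For each possible initial state $s$, let $W^s$ be the final state of the block when it is started from $s$. Both $W^s$ and $Y_\ell$ are determined by $\mathcal G$ and the nonzero $b_k$. Put

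$$\mu_s=E[Y_\ell\mid\mathcal G,W^s],\qquad H_s=E[\mu_s\mu_s^\top\mid\mathcal G].$$

The matrix $H_s$ is supported on $\Lambda\times\Lambda$ and satisfies $0\preceq H_s\preceq E[Y_\ell Y_\ell^\top\mid\mathcal G]\preceq I$. By Lemma 1, $\operatorname{tr}H_s\le2m$. Moreover,

$$E[\langle\sigma,Y_\ell\rangle\mid\mathcal G,\sigma,W_0,W_\ell]=\langle\sigma,\mu_{W_0}\rangle,$$

and the second moment of this variable given $(\mathcal G,\sigma,W_0)$ is $\sigma^\top H_{W_0}\sigma$.

Let $\gamma$ be an independent standard Gaussian vector. Given $\mathcal G$,

$$Ee^{\sigma^\top H_s\sigma/4}=Ee^{\langle H_s^{1/2}\gamma,\sigma\rangle/\sqrt2}\le Ee^{\gamma^\top H_s\gamma/4}=\det(I-H_s/2)^{-1/2}\le e^{\operatorname{tr}H_s/2}\le e^m.$$

There are at most $2^m$ values of $s$. Therefore $E\max_s\sigma^\top H_s\sigma\le4\log(2^me^m)\le8m$. This bound holds however $W_0$ depends on $\sigma$. By Jensen's inequality and $r^{1-\ell}\le2$,

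$$E(E[U_\ell\mid\sigma,W_0,W_\ell])^2\le32m.$$

Together with (7) and $V_\ell=U_\ell-\Delta_\ell$, this proves (5). ■

We now return to the example of Section 2.1. Take

$$J=\min\{n,\lfloor(M-5)/2\rfloor\},$$

so that $J\ge2$ and $\min(n,M)/5\le J\le n$. Write $t=1/2-u$, with $0\le u\le1/4$.

**Lemma 3.** *For $K\ge K_0(d,\beta)$ the example satisfies C1), C2) and H1). Its average cost $\eta_u$ and minimizer $\theta^0_u$ do not depend on $\sigma$. We have $\theta_0^0=0$ and $\nabla\eta_0(0)=0$. Both $|\theta_u^0|$ and $|\nabla\eta_u(0)|$ lie between $uc^{\beta-1}/C$ and $Cuc^{\beta-1}$. Finally,*

$$\eta_u(\theta)-\eta_u(\theta_u^0)\ge C^{-1}\min\{1,|\theta-\theta_u^0|^2\}\quad\text{for all }\theta.\tag{8}$$

*Proof.* The chain spends half its time at $\alpha$, a quarter in the middle states and a quarter in the end states. By (1), every stationary probability is at least a constant times $1/J$. From any state, the probability of being at $\alpha$ after two steps is at least $1/4$. This gives C1).

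Only row $\alpha$ depends on $\theta$. The derivatives of $\varphi$ and $\psi$ up to order $\beta$ are bounded uniformly in $c$. So $D_{\alpha j}\le K_0\,p_{\alpha j}(\theta)$ for all $j$ and $\theta$ when $K_0$ is large, which gives C2).

Summing the probabilities of reaching state $1$, we get

$$16\eta_u=\frac54+\psi-\lambda\varphi,\qquad\lambda=\frac13-\frac1{4(1-t^2)}\in\Big[\frac u8,\frac u2\Big].$$

The Hessian of $\psi$ is $e^{-|\theta|^2/4}(I/2-\theta\theta^\top/4)$. Hence the Hessian of $16\eta_u$ is at most $I$ everywhere and at least $I/6$ on $\Theta$. Outside the interior of $\Theta$ we have $16\eta_u\ge16\eta_u(0)+1/5$. This proves H1) and (8). The remaining claims follow from the Hessian bounds and

$$16\nabla\eta_u(0)=-\lambda c^{\beta-1}\nabla\chi(0).\qquad■$$

Fix an $m$-bit algorithm. Let $P_u$ be the law of its run when $x_0=\alpha$, $t=1/2-u$, and $\sigma$ is uniform.

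**Lemma 4.** *Let $F$ be determined by $(s_n,\omega)$, or let $F=\{x_k=\alpha\}\cap F'$, where $k<n$ and $F'$ is determined by $(s_k,\omega)$. Then*

$$|P_u(F)-P_0(F)|\le Cu\Big(\frac n\Gamma+E_0\sum_{l<n}\varphi(\theta_l)^2\Big)^{1/2}.\tag{9}$$

*Proof.* The *outcome* of a departure from $\alpha$ is the pair of states that follows it. It is $a_0$, $a_1$ or a triple $(j,y,z)$ with $z\in\{0,1\}$. For $t,t'\in[1/4,1/2]$, define an outcome law $Q_{t,t'}$ by keeping the probabilities of $a_0,a_1$ in (1) and setting

$$Q_{t,t'}(j,y,1)=\frac1{32J}\Big(1+\frac{\varphi}{1+t'\sigma_jy}\Big),$$

$$Q_{t,t'}(j,y,0)=\frac1{32J}\Big(3+4t\sigma_jy+4\varphi-\frac{\varphi}{1+t'\sigma_jy}\Big).$$

Here $\varphi$ is evaluated at the parameter used at the departure. This is a probability law, and each displayed mass is at least $0.9/(32J)$. The true outcome law is $Q_{t,t}$. We can run the algorithm with any $Q_{t,t'}$ by drawing the outcome at departure and showing it over the next two steps. We change $t'$ first and then $t$.

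*Changing $t'$.* The laws $Q_{1/2,1/2}$ and $Q_{1/2,1/2-u}$ differ by at most $4u|\varphi|/(32J)$ at each of $4J$ points. Their Kullback–Leibler divergence is at most their chi-square divergence, which is at most $3u^2\varphi^2$. Apply the chain rule and Pinsker's inequality to the joint law of $\sigma$, $\omega$ and the path. The probability of $F$ changes by at most

$$Cu\Big(E_0\sum_{l<n}\varphi(\theta_l)^2\Big)^{1/2}.$$

*Changing $t$.* Fix $t'$ and a value $t_1\in[1/4,1/2]$. We convert one observation from (4) into an outcome, as follows.

- If the item is $(j,b)$ with $b\ne0$, output $(j,b,0)$ with probability $1/16$.
- If the item is $(j,0)$, then $\sigma_j$ is revealed. Output $(j,y,z)$ with probability
$$2J\Big(Q_{t_1,t'}(j,y,z)-\frac{1_{\{z=0\}}}{64J}\Big).$$
These numbers are nonnegative and sum to $(1+\varphi)/2-1/16<1$.
- In all remaining cases, output $a_0$ or $a_1$ with probabilities proportional to those in (1).

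The first rule gives $(j,y,0)$ the mass $(1+h\sigma_jy)/(64J)$. Hence the outcome has law $Q_{t_1+h/8,\,t'}$. The conversion uses only the observation, the current parameter and the fixed numbers $t_1,t'$.

Condition on $\omega$, on the coins that decide whether the chain stays at $\alpha$, and on the random numbers used in the conversion. The departure times and the events $\{x_k=\alpha\}$ are then deterministic. Take as the observer's successive states the memory states at the departure times, ending with $s_n$ or $s_k$ as appropriate. The parameter used at a departure is a function of the memory state at that time. So we have an observer of the kind in Lemma 2, which reads $N\le n$ items and determines $F$.

By the choice of $J$,

$$\min\{N,\ 222\,m(1+N/J)\}\le Cn/\Gamma.$$

Remove the conditioning by averaging. Since $h=8(t-t_1)$, the derivative in $t$ of the probability of $F$ at $t_1$ has modulus at most $C\sqrt{n/\Gamma}$. Integrating over $t_1\in[1/2-u,1/2]$ completes the proof. ■

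**Proof of Theorem 1.** Let $\varepsilon\le1/4$ be a sufficiently small positive constant. Note that $\Gamma\le n$.

For $\mathcal R_1$, take $c=1$. Since $\theta_l\equiv0$ and $\varphi(0)=0$, the sum in (9) vanishes. For $\mathcal R_2$, take $c=\Gamma^{-1/(2\beta)}$. The sum in (9) is then at most $nc^{2\beta}=n/\Gamma$. In both cases let $u=\varepsilon\sqrt{\Gamma/n}$, so that the right side of (9) is at most $1/6$.

By Lemma 3, the quantity to be estimated is $0$ under $P_0$ and has norm $\delta\ge uc^{\beta-1}/C$ under $P_u$. Let $F$ be the event that the output has norm greater than $\delta/2$. Then $P_0(F)+P_u(F^c)\ge5/6$. One of the two mean square errors is therefore at least $(5/12)(\delta/2)^2$. Now $u^2c^{2\beta-2}$ equals $\varepsilon^2\Gamma/n$ in the first case and $\varepsilon^2\Gamma^{1/\beta}/n$ in the second. Since a supremum over $\sigma$ dominates an average, the first two bounds follow.

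For $\mathcal R_3$, take $c=1$ and $\rho=\min\{\sqrt n,\Gamma\}$. We may assume that the cumulative loss under $P_0$ is at most $\rho$, since otherwise the claim holds. We have $|\varphi(\theta)|\le\min\{1,|\theta|\}$. So (8) bounds the sum in (9) by $C\rho\le Cn/\rho$. Also $n/\Gamma\le n/\rho$. With $u=\varepsilon\sqrt{\rho/n}$, the right side of (9) is again at most $1/6$.

Let $\delta=|\theta_u^0|\le1$ and $F_k=\{x_k=\alpha,\ |\theta_k|>\delta/2\}$. The probability of $\{x_k=\alpha\}$ is the same under $P_0$ and $P_u$. At least $n/3$ of the times $k<n$ are spent at $\alpha$. By (8), the two cumulative losses add up to at least

$$\frac{\delta^2}{C}\sum_{k<n}\big[P_0(F_k)+P_u(x_k=\alpha)-P_u(F_k)\big]\ge\frac{\delta^2}{C}\Big(\frac n3-\frac n6\Big).$$

Since $\delta\ge u/C$, this is at least a positive constant times $\rho$. ■

For Theorem 2 we may assume that $n$ exceeds any fixed constant. We first bound the errors of the three gradient estimates.

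**Lemma 5.** *Let $m\ge C\log n$ and $N\le n$. The estimates of Section 2.2 can be computed with $m$ bits. Conditionally on the past, their mean square errors satisfy the following bounds, for a suitable constant $C_1$:*

$$\text{(P):}\quad\lesssim\frac1{Nc^2}+c^{2\beta-2},\qquad\text{if }N\ge C_1L;$$

$$\text{(T):}\quad\lesssim\frac\Gamma N,\qquad\qquad\text{(PT):}\quad\lesssim\frac{c^{-2}+\Gamma c^{2\beta-2}}N,\qquad\text{if }N\ge C_1ML^2.$$

*Proof.* The parameter and the running totals take $O(\log n)$ bits. A table is used only when $M\le N\le n$, and each entry then takes $O(\log n)$ bits. We may therefore take $q=\min\{M,\lfloor m/(C'\log n)\rfloor\}\ge1$ for a suitable constant $C'$. This gives $M/q\lesssim\Gamma$.

Let $g_L=\sum_{l<L}P^lf$. By C1), mixing produces a state whose law is within $n^{-10}$ of $\pi$, whatever the past. Also,

$$\|g\|_\infty\le2K,\qquad\|g-g_L+L\eta\mathbf 1\|_\infty\le2Kn^{-10}.$$

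Adding a constant to $g$ changes neither term of (2). So $g$ may be replaced by $g_L$, with errors at most $Cn^{-10}/c$ in the first term and $Cbn^{-10}$ in $\pi Ag$.

A probe at $\theta'$ lies in $[0,L]$, and its conditional mean is within $Ln^{-10}$ of $\pi P(\theta')g_L$. We can make at least $N/(CL)$ probes at each of the required points. By orthogonality of martingale differences, the first term of (2) is estimated with mean square error at most $CL^3/(Nc^2)$. The second term has modulus at most $Cc^{\beta-1}$. This proves the bound for (P).

For the table, consider an ideal process in which each mixing run ends at an independent draw from $\pi$. It can be coupled to the actual process except on an event of probability $n^{-9}$. In the ideal process a request has target $j$ with probability

$$\frac1{bK}\sum_i\pi_i|A_{ij}|\le\pi_j,$$

by C2). Thus the number of requests for $j$ in a round is binomial with mean at most $M\pi_j$. The number of times $j$ is noted in part 2 is binomial with mean $\mu=T\pi_j$. We have $\mu\ge200M\pi_j$, and $\mu\ge200L$ by C1).

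By Chernoff's bounds, the first count exceeds $\mu/2$, or the second falls below $\mu/2$, with probability at most $2^{-\mu/2}+e^{-\mu/8}$. There are at most $n$ states and $n$ rounds. So all nonvoid requests are served, except with probability at most $n^{-9}$.

For the analysis, assign to each unserved request an independent recorded sum started from its target, and give void requests the value $0$. Given all targets, signs and noted states, the sums assigned to different requests are independent, and each has the law of a recorded sum started from its target. The signed values are therefore i.i.d., bounded by $L$, with mean $\pi Ag_L/(bK)$.

A round takes at most $CML^2$ transitions, so we obtain at least $qN/(CML^2)$ such values. The actual estimate is bounded by $bKL$, so the exceptional events contribute at most $Cb^2L^2n^{-9}$. Hence $\pi Ag$ is estimated with mean square error at most

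$$\frac{Cb^2L^4M}{qN}\lesssim\frac{b^2\Gamma}N.$$

Taking $b=1$ proves the bound for (T). Taking $b=Cc^{\beta-1}$ and using (2) proves the bound for (PT). ■

**Proof of Theorem 2.** The bound on $\mathcal R_1$ follows from (T) with $\theta=0$ and $N=n$.

By H1), the map $\theta\mapsto\Pi_\Theta(\theta-\nabla\eta(\theta)/K)$ is a contraction of $\Theta$ with factor $1-K^{-2}$ and fixed point $\theta^0$. Suppose the gradient estimates have conditional mean square error at most $\delta^2$. The root mean square errors $\epsilon_i$ of the iterates (3) then satisfy

$$\epsilon_{i+1}\le(1-K^{-2})\epsilon_i+\delta/K+\sqrt d/n.$$

Call $L$ successive updates, each based on $N$ transitions, a *stage of size $N$*. Within a stage,

$$\epsilon_i\le\epsilon_0+C(\delta+1/n)\quad(i\le L),\qquad\epsilon_L\le C(\delta+1/n).\tag{10}$$

For $\mathcal R_2$, run one stage with $N=\lfloor n/L\rfloor$. If $n\ge CM\log^3n$, use (PT) with $c=\Gamma^{-1/(2\beta)}$. Lemma 5 gives $\delta^2\lesssim\Gamma^{1/\beta}/n$. For arbitrary $M$, use (P) with $c=N^{-1/(2\beta)}$, which gives $\delta^2\lesssim n^{-(\beta-1)/\beta}$. Both bounds on $\mathcal R_2$ follow from (10).

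For $\mathcal R_3$, run stages of doubling sizes, beginning with $N=\lceil C_1L\rceil$, and stop at time $n$. Every stage that is begun has $N\le n$. Put

$$N_*=\max\{\Gamma^2,C_1ML^2\}.$$

Use (P) with $c=N^{-1/4}$ while $N<N_*$, and use (T) afterwards. Since $\beta\ge2$, we have $\delta^2\lesssim N^{-1/2}$ in the first phase. In the second, $\delta^2\lesssim\Gamma/N\le N^{-1/2}$.

By H1), the loss at a parameter $\theta$ is at most $K|\theta-\theta^0|^2/2$. The parameters used by (P) are within $\beta c$ of the current iterate, and (T) uses the iterate itself. The first stage has loss at most $CL^2$. For each later stage, apply (10) to that stage and to its predecessor. A stage using (P), and the first stage using (T), then have expected loss $\lesssim\sqrt N$. Each subsequent stage has expected loss $\lesssim\Gamma$.

There are $O(\log n)$ stages, and (T) is used only if $\Gamma^2\le N_*\le n$. The total expected loss is thus

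$$\lesssim\min\{\sqrt n,\sqrt{N_*}\}\lesssim\min\{\sqrt n,\ \Gamma+\sqrt M\}.\qquad■$$

## IV. CONCLUDING REMARKS

For the class considered here, the storage required by the potential based method is a property of the problem. To reach mean square error of order $1/n$ for $n\ge M$, with a constant independent of $M$, any algorithm needs a number of bits proportional to $M$. With less memory, and in the ranges of Remark 3, the best method depends on the criterion. The final error is minimized by combining perturbation with a partial table. The cumulative loss is minimized by perturbing first and switching to the table only in long runs.

Two questions remain open. One is to determine the logarithmic factors in Theorem 2. The other concerns larger memories: we have not determined the risks when $n<CM\log^3n$ and $m$ exceeds every power of $\log n$, nor whether the term $\sqrt M$ in the cumulative loss is necessary when $m>\sqrt M$.
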